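# Total Variation Chaos for the Standardised Potentials of a Wilson–Cowan Network with Electrical Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multipopulation network of noisy, electrically coupled Wilson–Cowan neurons of MacLaurin, Salhi and Toumi, with constant or i.i.d. Gaussian initial data in each population. We ask whether a snapshot of all the neurons can be told apart from an independent Gaussian sample, once each population has been centred and scaled. For populations of size of order $N$, the total variation distance between the two is $O(N^{-1/2})$ on bounded time intervals. If the conductances are nonnegative, or not too negative, it is at most a negative power of $N$ uniformly in time, with no stability assumption on the mean-field limit. The power can be smaller than $1/2$. We determine it for a family of one-population networks started at a saddle, and every value in $(0,1/2)$ occurs. Under the same sign condition and with constant inputs, the stationary law of each standardised population has a density, relative to that of a Gaussian sample, between two positive constants independent of $N$.

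## 1 Introduction

A neuron in a large network receives input from very many others, and feels mainly their average. Mean-field theory makes this precise through propagation of chaos: any fixed number of neurons become independent as the network grows [18]. A recording of the whole network is a different matter, since many weak correlations can add up to a visible effect.

MacLaurin, Salhi and Toumi [14] proved propagation of chaos on bounded time intervals for Wilson–Cowan neurons with a synaptic current proportional to $(X_{pre}-X_{post})S(X_{pre})$, where $S$ is a sigmoid. Their limit is Gaussian, so it is described by differential equations for the means and variances. This suggests a question about the finite network. Record every neuron at one instant, subtract the empirical mean of its population, and divide by the empirical standard deviation. Does any trace of the synapses remain?

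The general theory does not reach this question. For regular interactions, Lacker [12] showed that $k$ out of $N$ particles are within $O(k/N)$ of a product law in total variation. This was made uniform in time in [13, 1], under assumptions that include weak interaction. The restriction $k=o(N)$, which also appears in [4], cannot be removed in general [9, 12]. Near a metastable state the mean-field approximation holds for exponentially long times [15], and Banerjee [3] has identified when it fails for gradient systems on the circle.

Three works are closer in spirit. Delarue and Tse [6] obtain time-uniform estimates for smooth rotation-invariant observables of the supercritical Kuramoto model, where rotation is a symmetry of the dynamics. Kolliopoulos, Larsson and Zhang [10] show that one statistic of all the particles, the maximum, behaves as in the independent case. Kolliopoulos, Sanchez and Xiao [11] use a common random time change to obtain a time-averaged result for the maximum in a Gaussian model with interaction in the noise. Here we treat all measurable functions of the standardised network at once, and centring and scaling are not symmetries of the model.

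We show that asymptotically no trace remains. For nonnegative conductances of any size this holds uniformly in time, even if the limit has several attractors or unstable orbits. Instability can, however, slow the rate. For one population started at a nondegenerate saddle with total leak rate $a$ and unstable eigenvalue $\lambda>3a$, the worst-time distance is $N^{-3a/(2\lambda)+o(1)}$, provided no other saddle has a smaller ratio $a/\lambda$.

The mechanism comes from the form of the synapse. The current is affine in the postsynaptic potential, so the neurons of a population share one random leak rate. By the classical skew-product decomposition [16], the standardised population is a Brownian motion on a sphere, run with a random clock. In the additively coupled model of Touboul, Hermann and Faugeras [19], the clock is independent of the spherical motion and our question is trivial. With electrical synapses the clock depends on the spherical motion, and controlling this dependence is the main task. We integrate by parts along rotations, using Bismut's method of differentiating a Girsanov density [5]. We combine this with a telescoping sum over restarts of the limit flow, a device familiar from [7].

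Section 2 fixes the model. Section 3 states and proves the three theorems, and Section 4 applies them to a bistable network with the logistic sigmoid.

## 2 Mathematical Model and Assumptions

There are $P$ populations. Population $\alpha$ has $N_\alpha=n_\alpha N$ neurons, where the positive integers $n_\alpha$ are fixed and $N\ge6$. The potentials solve
$$
dX^{\alpha,i}_t=\Big[-\frac{X^{\alpha,i}_t}{\tau}+I^\alpha(t)+\sum_{\beta}\frac{g_{\alpha\beta}}{N_\beta}\sum_{j}\big(X^{\beta,j}_t-X^{\alpha,i}_t\big)S(X^{\beta,j}_t)\Big]dt+\sigma_\alpha\,dW^{\alpha,i}_t, \tag{1}
$$
with independent Brownian motions and $\tau,\sigma_\alpha>0$. In the notation of [14], $n_\alpha=2s_\alpha+1$ and $g_{\alpha\beta}=-n_\beta\bar J^{\alpha\beta}$.

The inputs $I^\alpha$ are bounded and continuous. The function $S$ is $C^2$ with $0<S<1$, and both $S$ and $\tilde S(x)=xS(x)$ have bounded first and second derivatives. The initial potentials are independent of each other and of the noise, with $X_0^{\alpha,i}\sim\mathcal N(m_0^\alpha,Q_0^\alpha)$. We allow $Q_0^\alpha=0$. The drift is locally Lipschitz with linear growth, so (1) has a unique strong solution.

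Write $\langle h\rangle_\beta=N_\beta^{-1}\sum_jh(x^{\beta,j})$ and $\mathbf 1=(1,\dots,1)$. The drift of population $\alpha$ is $-a^\alpha x^\alpha+f^\alpha\mathbf 1$, where
$$
a^\alpha(x)=\frac1\tau+\sum_\beta g_{\alpha\beta}\langle S\rangle_\beta,\qquad f^\alpha(t,x)=I^\alpha(t)+\sum_\beta g_{\alpha\beta}\langle\tilde S\rangle_\beta .
$$
The leak rate $a^\alpha$ lies between $a^\alpha_\pm=\tau^{-1}\pm\sum_\beta g^\pm_{\alpha\beta}$, where $g^\pm=\max(\pm g,0)$. For long times we assume
$$
\ell:=\frac1\tau-2\max_\alpha\sum_\beta g^-_{\alpha\beta}>0. \tag{D}
$$
This holds whenever all $g_{\alpha\beta}\ge0$, which is the sign given by Ohm's law.

For $y=(m,Q)\in\mathbb R^P\times[0,\infty)^P$, define $\bar a^\alpha(y)$ and $\bar f^\alpha(t,y)$ by replacing $\langle\cdot\rangle_\beta$ with the average over $\mathcal N(m^\beta,Q^\beta)$. The mean-field equations of [14] are
$$
\dot m^\alpha=-\bar a^\alpha m^\alpha+\bar f^\alpha,\qquad \dot Q^\alpha=-2\bar a^\alpha Q^\alpha+\sigma_\alpha^2. \tag{2}
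$$
Let $\bar b$ be this vector field, which is smooth in $y$ where all $Q^\alpha>0$. Let $\phi_{s,t}$ be its flow, and put $y_t=\phi_{0,t}(m_0,Q_0)$. Define
$$
c^\alpha(y)=\frac{\sigma_\alpha^2}{2Q^\alpha},\qquad A^\alpha_{s,t}(y)=\int_s^tc^\alpha(\phi_{s,r}(y))\,dr .
$$

Under (D), Lemma 5 provides a compact box $\mathcal K\subset\mathbb R^P\times(0,\infty)^P$ which is forward invariant for (2). We call $\gamma\in(0,1]$ *admissible* if there are $C,\epsilon>0$ such that
$$
\|D\phi_{s,t}(y)\|^\gamma\,e^{-3A^\alpha_{s,t}(y)}\le Ce^{-\epsilon(t-s)}\qquad\text{for all }\alpha,\ y\in\mathcal K,\ 0\le s\le t. \tag{3}
$$

Finally, the standardised potentials $Z^\alpha_t$ are defined by
$$
\hat m^\alpha_t=\frac{\mathbf 1\cdot X_t^\alpha}{N_\alpha},\qquad Y_t^\alpha=X_t^\alpha-\hat m_t^\alpha\mathbf 1,\qquad \hat Q_t^\alpha=\frac{|Y_t^\alpha|^2}{N_\alpha},\qquad Z_t^\alpha=\frac{Y_t^\alpha}{\sqrt{\hat Q_t^\alpha}} .
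$$
By Girsanov's theorem, $Y^\alpha_t$ almost surely never vanishes for $t>0$. The vector $Z_t$ lies in $\Sigma=\prod_\alpha\Sigma_\alpha$, where
$$
\Sigma_\alpha=\{z\in\mathbb R^{N_\alpha}:\ \mathbf 1\cdot z=0,\ |z|^2=N_\alpha\}.
$$
Standardising independent Gaussian samples produces the uniform law $\nu=\bigotimes_\alpha\nu_\alpha$ on $\Sigma$. The quantity we study is
$$
d_N(t)=\sup_{B\subset\Sigma\text{ Borel}}\big|\mathbb P(Z_t\in B)-\nu(B)\big| .
$$

## 3 The standardised network and propagation of chaos

The first theorem bounds $d_N$. The second controls rare events in the stationary state, and the third shows that the rates in the first cannot be improved in general.

**Theorem 1.**

(i) *For arbitrary $g_{\alpha\beta}$ and $T<\infty$, we have $\sup_{0<t\le T}d_N(t)\le C_TN^{-1/2}$.*

(ii) *Assume (D). Admissible exponents exist, and for each admissible $\gamma$,*
$$
\sup_{t>0}d_N(t)\le C_\gamma N^{-\gamma/2}.
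$$

(iii) *Assume (D) and constant inputs. Put*
$$
\gamma_*=\inf_{\alpha,\mu}\frac{3\int\bar a^\alpha\,d\mu}{\lambda(\mu)},
$$
*where $\mu$ ranges over the ergodic measures of (2) on $\mathcal K$ whose top Lyapunov exponent $\lambda(\mu)$ is positive, and $\inf\emptyset=\infty$. Every $\gamma\in(0,1]$ with $\gamma<\gamma_*$ is admissible. If $P=1$, then $\gamma_*$ is the infimum of $3\bar a/\lambda$ over the saddles of (2), where $\lambda$ is the unstable eigenvalue.*

**Theorem 2.** *Assume (D) and constant inputs. Then (1) has a unique stationary law. Under this law, for every $N\ge6$, every $\alpha$ and every Borel set $B\subset\Sigma_\alpha$,*
$$
\frac{a^\alpha_-}{a^\alpha_+}\,\nu_\alpha(B)\le\mathbb P(Z^\alpha\in B)\le\frac{a^\alpha_+}{a^\alpha_-}\,\nu_\alpha(B).
$$

For the lower bounds, take one population of size $N$ with constant input, and drop the population indices. Let $y_*=(m_*,Q_*)$ be an equilibrium of (2). With $\zeta$ a standard normal variable, put
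$$
a=\bar a(y_*)=c(y_*),\qquad J=D\bar b(y_*),
$$
$$
\psi(y,x)=g\,S(m+\sqrt Q\,x)\,\big(\sqrt Q\,x,\,-2Q\big),\qquad v=\mathbb E\big[\psi(y_*,\zeta)(\zeta^3-3\zeta)\big]\in\mathbb R^2 .
$$

**Theorem 3.** *In this setting assume (D), and let $(m_0,Q_0)=y_*$.*

(i) *If $v_2\ne0$, then $\liminf_N\sqrt N\,d_N(t)>0$ for all $t>0$ outside a discrete set.*

(ii) *Suppose that $J$ has an eigenvalue $\lambda>3a$ and that*
$$
J_{21}v_1+(\lambda-J_{11})v_2\neq0. \tag{4}
$$
*Then $\sup_{t>0}d_N(t)\ge N^{-3a/(2\lambda)-o(1)}$. If moreover $3a/\lambda=\gamma_*$, for instance if $y_*$ is the only saddle, then*
$$
\sup_{t>0}d_N(t)=N^{-3a/(2\lambda)+o(1)}.
$$

**Remark 1.** Under (D), consider any test that is invariant under increasing affine maps of each population, such as a standard test of normality. Applied to the whole network at any fixed time, it rejects with the same probability as for independent Gaussian samples, up to $O(N^{-\gamma/2})$.

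**Remark 2.** Standardisation is needed even when $P=1$, $g>0$ and $S$ is constant. The stationary empirical mean is then Gaussian with variance $\sigma^2\tau/(2N)$. For an independent sample from the limit law its variance is $\sigma^2/(2aN)$, with $a>1/\tau$. So the raw potentials stay at positive total variation distance from that sample, as in the Gaussian example of [12].

### 3.1 The Total Variation Bound

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, $\|\cdot\|_{q,\nu}$ for that of $L^q(\nu)$, and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. Constants never depend on $N$. Moment bounds of order $p$ are asserted for $N\ge N_0(p)$, which suffices because $d_N\le1$. Unless stated otherwise, each lemma of this subsection holds on $(0,T]$ with constants depending on $T$, and under (D) it holds for all $t>0$ with constants independent of time.

Let $\eta_t=(\hat m_t,\hat Q_t)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\nabla_\alpha$ and $L_\alpha$ be the gradient and Laplacian of $\Sigma_\alpha$. Itô's formula gives
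$$
\begin{aligned}
dY^\alpha&=-a^\alpha Y^\alpha dt+\sigma_\alpha\Pi\,dW^\alpha,\\
d\hat m^\alpha&=(-a^\alpha\hat m^\alpha+f^\alpha)\,dt+\sigma_\alpha N_\alpha^{-1}\mathbf 1\cdot dW^\alpha,\\
d\hat Q^\alpha&=\big(-2a^\alpha\hat Q^\alpha+\sigma_\alpha^2(1-N_\alpha^{-1})\big)dt+2\sigma_\alpha N_\alpha^{-1}Y^\alpha\cdot dW^\alpha.
\end{aligned}\tag{5}
$$
The drift of $Y^\alpha$ is radial. Hence, for smooth $F$ on $\Sigma$,
$$
dF(Z)=\sum_\alpha c^\alpha(\eta)L_\alpha F(Z)\,dt+\sum_\alpha\sqrt{2c^\alpha(\eta)}\,\nabla_\alpha F(Z)\cdot dW^\alpha. \tag{6}
$$
Since $\nabla_\alpha F$ is orthogonal to $\mathbf 1$ and $Y^\alpha$, the covariation of $F(Z)$ and $\eta$ vanishes.

Put $H_A=\exp(\sum_\alpha A^\alpha L_\alpha)$ and $\omega(u)=(1+u^{-1/2})e^{-3u}$. Let $\mathcal G_t=\sigma(\eta_s:s\le t)$, and let $\pi_t$ be the conditional law of $Z_t$ given $\mathcal G_t$.

A function on $\Sigma$ is *symmetric* if it is invariant under permutations within each population. Let $\mathcal F$ be the set of smooth symmetric $F$ with $\|F\|_{q,\nu}\le q^6$ for all $q\ge2$, and put
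$$
\Delta_N(t)=\sup_{F\in\mathcal F}|\mathbb EF(Z_t)-\nu(F)|.
$$
Both laws are invariant under these permutations, so $d_N\le\Delta_N$. We prove the upper bounds for $\Delta_N$.

**Proof of Theorem 1.** We use Lemmas 1, 2 and 5 below. Fix $F\in\mathcal F$ and $0<s\le s'\le t$. Let $y$ be $\mathcal G_s$-measurable, with values in a compact set on which all $Q^\alpha>0$. Put $y(r)=\phi_{s,r}(y)$ and $A(r)=A_{r,t}(y(r))$. By (6), the drift of $H_{A(r)}F(Z_r)$ is
$$
\sum_\alpha\big(c^\alpha(\eta_r)-c^\alpha(y(r))\big)L_\alpha H_{A(r)}F(Z_r).
$$
Its local martingale part is a martingale, by Lemma 5. Conditioning on $\mathcal G_r$ and applying Lemma 1 gives
$$
\big|\mathbb EH_{A(s')}F(Z_{s'})-\mathbb EH_{A(s)}F(Z_s)\big|\le C\sum_\alpha\int_s^{s'}\big\|\big(c^\alpha(\eta_r)-c^\alpha(y(r))\big)\,\omega(A^\alpha(r))\big\|_2\,dr. \tag{7}
$$

(i) Take $y=y_s$ and $s'=t$. By Lemma 2(b), the right side of (7) is at most
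$$
CN^{-1/2}\sum_\alpha\int_s^tc^\alpha(y_r)\,\omega(A^\alpha(r))\,dr\le CN^{-1/2}\int_0^\infty\omega(u)\,du .
$$
Let $s\downarrow0$. If $Q_0^\alpha=0$, then $A^\alpha(s)\to\infty$, so $H_{A(s)}$ averages out that population. The remaining $Z_s^\alpha$ converge to independent uniform vectors. Hence $\mathbb EH_{A(s)}F(Z_s)\to\nu(F)$, which proves (i).

(ii) Let $c_->0$ be the minimum of the $c^\alpha$ on $\mathcal K$. On $\mathcal K$ we have $A^\alpha_{s,t}\ge c_-(t-s)$ and $\|D\phi_{s,t}\|\le e^{C(t-s)}$. So every small $\gamma$ is admissible.

Fix an admissible $\gamma$, with $\epsilon\le3c_-$ in (3). Then $3A^\alpha_{s,r}-\epsilon(r-s)$ is nondecreasing in $r$, and therefore
$$
\|D\phi_{s,r}\|\le C\exp\big((3A^\alpha_{s,t}-\epsilon(t-s))/\gamma\big),\qquad s\le r\le t .
$$
It follows that the gradient of $e^{-3A^\alpha_{s,t}/\gamma}$ is at most $C(t-s)e^{-\epsilon(t-s)/\gamma}$ on the convex set $\mathcal K$. Since $x\mapsto x^\gamma$ is $\gamma$-Hölder, for $k\ge1$ and $y,y'\in\mathcal K$,
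$$
\big|e^{-3A^\alpha_{t-k,t}(y)}-e^{-3A^\alpha_{t-k,t}(y')}\big|\le Cke^{-\epsilon k}|y-y'|^\gamma. \tag{8}
$$

By (i) we may assume $t\ge2$. Put $t_k=t-k$ for $0\le k\le n$, where $t_n\in[1,2)$. Let $y^n=y_{t_n}$. For $k<n$, let $y^k$ be the point of $\mathcal K$ nearest to $\eta_{t_k}$, and let $\tilde y^k=\phi_{t_{k+1},t_k}(y^{k+1})$. Lemmas 2 and 5 give
$$
\|\eta_{t_k}-y^k\|_4\le CN^{-1/2},\qquad\|y^k-\tilde y^k\|_4\le CN^{-1/2}.
$$
Define
$$
E_k=\mathbb EH_{A_{t_k,t}(y^k)}F(Z_{t_k}),\qquad \tilde E_k=\mathbb EH_{A_{t_k,t}(\tilde y^k)}F(Z_{t_k}).
$$
Then $E_0=\tilde E_0=\mathbb EF(Z_t)$. Since $y^n$ is deterministic and $H_A\mathcal F\subset\mathcal F$, part (i) gives $|E_n-\nu(F)|\le CN^{-1/2}$. By (7) and Lemma 2(c),
$$
|\tilde E_k-E_{k+1}|\le CN^{-1/2}\int_k^{k+1}\omega(c_-u)\,du .
$$

For $k\ge1$, pass from $A_{t_k,t}(y^k)$ to $A_{t_k,t}(\tilde y^k)$ one coordinate at a time. All coordinates stay at least $c_-$, and in that range $\omega(u)\le Ce^{-3u}$. Lemma 1 and (8) give
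$$
|E_k-\tilde E_k|\le Cke^{-\epsilon k}\,\mathbb E\big[\Gamma_{t_k}|y^k-\tilde y^k|^\gamma\big]\le Cke^{-\epsilon k}N^{-\gamma/2}.
$$
Summing over $k$ proves (ii).

(iii) We use Schreiber's theorem [17]. For a continuous semiflow $\phi_t$ on a compact metric space, and a continuous $G$ with $G(t+s,y)\le G(t,\phi_s y)+G(s,y)$, it states that
$$
\lim_{t\to\infty}\frac1t\max_yG(t,y)=\sup_{\mu\text{ ergodic}}\ \lim_{t\to\infty}\frac1t\int G(t,\cdot)\,d\mu .
$$
Apply it to $G=\gamma\log\|D\phi_{0,t}\|-3A^\alpha_{0,t}$. Since $\frac d{dt}\log Q^\alpha=2(c^\alpha-\bar a^\alpha)$, the limit on the right is $\gamma\lambda(\mu)-3\int\bar a^\alpha d\mu$. This is at most $-3(1-\gamma/\gamma_*)a^\alpha_-<0$, which gives (3).

Now let $P=1$, and put $h(m,Q)=g\,\mathbb ES(m+\sqrt Q\zeta)$. Gaussian integration by parts turns (2) into
$$
\dot m=-m/\tau+I+Q\,\partial_mh,\qquad\dot Q=-2(1/\tau+h)Q+\sigma^2. \tag{9}
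$$
Because $\partial_Qh=\frac12\partial_m^2h$,
$$
\operatorname{div}(\bar b/Q)=-\frac1{\tau Q}-\frac{\sigma^2}{Q^2}<0 .
$$
Dulac's criterion excludes periodic orbits. By the Poincaré–Bendixson theorem every recurrent point is then an equilibrium, so the ergodic measures are point masses at equilibria. The Jacobian has trace $-1/\tau-2\bar a<0$, so $\lambda(\mu)>0$ exactly at saddles. ∎

It remains to prove the lemmas, each of which uses only later ones. The sphere $\Sigma_\alpha$ has Ricci curvature $(N_\alpha-3)/N_\alpha\ge1/2$. Its heat semigroup therefore satisfies the following standard inequalities [2]:
$$
|\nabla H_uF|\le H_u|\nabla F|,\qquad|\nabla H_uF|^2\le\frac{H_u(F^2)}{2u},\qquad\|H_{\log q}F\|_{q,\nu}\le\|F\|_{2,\nu}\quad(q\ge2). \tag{10}
$$
The product $\Sigma$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}_\nu(F^2)\le4\nu(|\nabla F|^2)$.

For a probability measure $\pi$ on $\Sigma$ and $p\ge2$, define
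$$
\mathcal I_p(\pi)=\sup\big\{\pi(\operatorname{div}\Phi):\ \Phi\text{ a smooth vector field},\ \|\Phi\|_{L^{p/(p-1)}(\pi)}\le1\big\}.
$$
This is the $L^p(\pi)$ norm of the logarithmic gradient of $\pi$. It is nondecreasing in $p$.

**Lemma 1.** *There are $\mathcal G_t$-measurable variables $\Gamma_t$ with $\|\Gamma_t\|_2\le C$ such that, almost surely, for all $\alpha$, $F\in\mathcal F$ and $A\in(0,\infty)^P$,*
$$
|\pi_t(L_\alpha H_AF)|\le\Gamma_t\,\omega(A^\alpha).
$$

*Proof.* First work on $\Sigma_\alpha$ with the other variables frozen. The eigenvalue of $-L_\alpha$ on harmonics of degree $k$ is $k(k+N_\alpha-3)/N_\alpha$, which equals $3$ for $k=3$. A symmetric polynomial of degree at most two is constant on $\Sigma_\alpha$. So a symmetric $F$ has no component of degree one or two, and
$$
\|\nabla H_uF\|_{2,\nu}\le\sqrt3\,e^{-3u}\|F\|_{2,\nu}\qquad(u\ge1).
$$
For $u\ge1+\log q$, the first and third inequalities in (10) give
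$$
\|\nabla H_uF\|_{q,\nu}\le\|\nabla H_{u-\log q}F\|_{2,\nu}\le\sqrt3\,q^3e^{-3u}\|F\|_{q,\nu}.
$$
For smaller $u$, use the second inequality in (10) and $1\le e^3q^3e^{-3u}$. Integrating over the other variables, we obtain in all cases
$$
\|\nabla_\alpha H_AF\|_{q,\nu}\le Cq^3\omega(A^\alpha)\|F\|_{q,\nu}\le Cq^9\omega(A^\alpha).
$$
Now apply Lemma 4 with $k=18$:
$$
|\pi_t(L_\alpha H_AF)|\le\mathcal I_2(\pi_t)\,\pi_t\big(|\nabla_\alpha H_AF|^2\big)^{1/2}\le C\big(1+\mathcal I_{36}(\pi_t)\big)^{19}\omega(A^\alpha).
$$
The prefactor is bounded in $L^2$ by Lemma 3. ∎

**Lemma 2.**

(a) *We have $d\eta_t=(\bar b(t,\eta_t)+\mathcal E_t)\,dt+dM_t$, where $M$ is a martingale, $\|\mathcal E_t\|_p\le C_pN^{-1/2}$ and $\|d\langle M\rangle_t/dt\|_p\le C_pN^{-1}$.*

(b) *For $0<t\le T$,*
$$
\|\eta_t-y_t\|_p\le C_{p,T}N^{-1/2},\qquad\|c^\alpha(\eta_t)-c^\alpha(y_t)\|_2\le C_TN^{-1/2}c^\alpha(y_t).
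$$

(c) *Assume (D). Let $s\ge1$, and let $y$ be a random point of $\mathcal K$ with $\|\eta_s-y\|_4\le C_0N^{-1/2}$. Then, for $s\le t\le s+1$ and with $C$ independent of $s$,*
$$
\|\eta_t-\phi_{s,t}(y)\|_4+\|c^\alpha(\eta_t)-c^\alpha(\phi_{s,t}(y))\|_2\le CN^{-1/2}.
$$

*Proof.* We first show that, if $|h'(x)|\le1+|x|$, then
$$
\Big\|N_\alpha^{-1}\sum_ih(z^{\alpha,i})-\mathbb Eh(\zeta)\Big\|_{q,\nu}\le Cq^2N^{-1/2}. \tag{11}
$$
Realise $z^\alpha$ by standardising a sample $(\zeta_i)$ of standard normals, with empirical mean $\bar\zeta$ and standard deviation $s$. By Cauchy–Schwarz, replacing $z^{\alpha,i}$ with $\zeta_i$ changes the average by at most $(2+s+|\bar\zeta|)(|\bar\zeta|+|s-1|)$. By Gaussian concentration this has $L^q$ norm at most $CqN^{-1/2}$. The centred i.i.d. average has norm at most $Cq^{3/2}N^{-1/2}$, by the Marcinkiewicz–Zygmund inequality. This proves (11).

Apply (11) and the last assertion of Lemma 4 to constant multiples of
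$$
h(x)=(\hat Q^\beta_t)^{-1/2}\,S\big(\hat m^\beta_t+(\hat Q^\beta_t)^{1/2}x\big),
$$
and likewise with $\tilde S$. Together with Lemma 5, this shows that $a^\alpha(X_t)-\bar a^\alpha(\eta_t)$ and $f^\alpha(t,X_t)-\bar f^\alpha(t,\eta_t)$ are $O(N^{-1/2})$ in every $L^p$. Part (a) follows from (5) and Lemma 5.

The derivatives of $\mathbb Eh(m+\sqrt Q\zeta)$ in $m$ and $Q$ are the averages of $h'$ and $h''/2$. So $\bar a$ and $\bar f$ are globally Lipschitz in $y$, and
$$
|\bar b(t,y')-\bar b(t,y)|\le C(1+|y|)\,|y'-y| .
$$
The comparison trajectories in (b) and (c) are bounded. Gronwall's inequality and (a) therefore give the bounds on $\eta_t$.

For the bounds on $c^\alpha$, use Lemma 5 and the identity
$$
|c^\alpha(\eta)-c^\alpha(y)|=c^\alpha(y)\,|\hat Q^\alpha-Q^\alpha|/\hat Q^\alpha .
$$
Only the case $Q_0^\alpha=0$ in (b) needs more care. There $\|1/\hat Q_t^\alpha\|_4\le C/t$ and $\|\hat Q_t^\alpha\|_p\le C_pt$. The difference $\hat Q_t^\alpha-Q_t^\alpha$ starts at zero. In $L^4$ its drift is $O(N^{-1/2})$ and its martingale part is $O(tN^{-1/2})$. Thus $\|\hat Q_t^\alpha-Q_t^\alpha\|_4\le CtN^{-1/2}$, as required. ∎

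The next lemma is the central estimate. Even given the whole history of the means and variances, the law of $Z_t$ has a logarithmic gradient of order one.

**Lemma 3.** *For every $p\ge2$, $\mathbb E[\mathcal I_p(\pi_t)^p]\le C_p$.*

*Proof.* We construct $V_t$ with $\|V_t\|_p\le C_p$ such that
$$
\mathbb E[G\operatorname{div}\Phi(Z_t)]=\mathbb E[G\,V_t\cdot\Phi(Z_t)] \tag{12}
$$
for all smooth vector fields $\Phi$ and bounded $\mathcal G_t$-measurable $G$. The lemma then follows from the conditional Hölder inequality, applied to a countable $C^1$-dense set of fields. It is enough to treat fields tangent to one factor $\Sigma_\alpha$. Write $Y=Y^\alpha$.

*Rotating the path.* Let $\Omega$ be an antisymmetric $N_\alpha\times N_\alpha$ matrix with $\Omega\mathbf 1=0$. For $s\le t$ put
$$
\chi_s=e^{-(t-s)/\sqrt N},\qquad O_s=\exp(\epsilon\chi_s\Omega),
$$
where $O_s$ acts on population $\alpha$ only. The process $O_sX_s$ has the same initial law as $X$ and the same path $\eta$. It is driven by the Brownian motion $\int O\,dW$. Its drift in population $\beta$ is
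$$
-a^\beta(O_s^{-1}x)\,x^\beta+f^\beta(s,O_s^{-1}x)\mathbf 1+\delta_{\alpha\beta}\,\epsilon N^{-1/2}\chi_s\Omega x^\alpha .
$$
Express its law by Girsanov's theorem and differentiate at $\epsilon=0$. For smooth $F$ this gives
$$
\mathbb E\big[G\,\nabla_\alpha F(Z_t)\cdot\Omega Z_t^\alpha\big]=\mathbb E\Big[G\,F(Z_t)\int_0^t\chi_s\,\Omega Y_s\cdot\Lambda_s\,dW_s\Big], \tag{13}
$$
where
$$
\Lambda_sw=\Pi\Big[\frac{w^\alpha}{\sigma_\alpha\sqrt N}+\sum_\beta\frac{(X_s^\beta\cdot w^\beta)\,\partial_{x^\alpha}a^\beta-(\mathbf 1\cdot w^\beta)\,\partial_{x^\alpha}f^\beta}{\sigma_\beta}\Big].
$$
To justify the differentiation, first restrict to the event that $|X|$ stays below a fixed level up to time $t$. This event is invariant under the rotations, and the stopped coefficients are bounded and $C^1$ in $\epsilon$. Then let the level tend to infinity by dominated convergence.

Since $S'$ and $\tilde S'$ are bounded, the gradients of $a^\beta$ and $f^\beta$ have length $O(N^{-1/2})$. Hence $|\Lambda_s|\le C(1+N^{-1/2}|X_s|)$, which is bounded in every $L^p$ by Lemma 5.

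*The formula for $V_t$.* The stochastic integral in (13) equals $\frac12\operatorname{tr}(\Omega^{\mathsf T}K_t)$, where
$$
K_t=\int_0^te^{-(t-s)/\sqrt N}\big[(\Lambda_sdW_s)Y_s^{\mathsf T}-Y_s(\Lambda_sdW_s)^{\mathsf T}\big].
$$
We can write $\Phi(z)=\Omega(z)z^\alpha$ with $\Omega(z)=N_\alpha^{-1}(\Phi\,z^{\alpha\mathsf T}-z^\alpha\Phi^{\mathsf T})$. Expand $\Omega(z)=\sum_kF_k(z)\Omega_k$ in a fixed basis of the antisymmetric matrices that annihilate $\mathbf 1$. Rotation fields are divergence free, so $\operatorname{div}\Phi=\sum_k\nabla_\alpha F_k\cdot\Omega_kz^\alpha$. Summing (13) over $k$ gives (12) with
$$
V_t=K_tZ_t^\alpha/N_\alpha .
$$

*The bound.* The Burkholder inequality in Hilbert space gives
$$
\|K_t\|_p\le C_p\sqrt N\min(\sqrt t,N^{1/4}).
$$
As $|V_t|\le|K_t|/\sqrt{N_\alpha}$, this settles $t\le1$.

For larger times we use the leak. The vector $R=KY$ starts at zero and satisfies
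$$
\begin{aligned}
dR={}&-(a^\alpha+N^{-1/2})R\,dt+\sigma_\alpha\big(\Lambda^\alpha Y-(\operatorname{tr}\Lambda^\alpha)Y\big)dt\\
&+\sigma_\alpha K\,dW^\alpha+\big(|Y|^2\mathrm{Id}-YY^{\mathsf T}\big)\Lambda\,dW ,
\end{aligned}
$$
where $\Lambda^\alpha$ is the block of $\Lambda$ acting on $w^\alpha$. Note that $|\operatorname{tr}\Lambda^\alpha|\le\sqrt{N_\alpha}\,|\Lambda|$. So the second drift term and both noise coefficients are $O(N)$ in every $L^p$. Itô's formula now gives
$$
\frac d{dt}\|R\|_p^p\le-p\,a_-^\alpha\|R\|_p^p+C_p\big(N\|R\|_p^{p-1}+N^2\|R\|_p^{p-2}\big).
$$
Hence $\|R_t\|_p\le C_pN$ on bounded intervals, and for all times under (D), since then $a_-^\alpha>0$. Finally $V_t=R_t/(N_\alpha(\hat Q_t^\alpha)^{1/2})$, and Lemma 5 bounds the negative moments of $\hat Q^\alpha_t$ for $t\ge1$. ∎

**Lemma 4.** *Let $k\ge1$, and let $\Psi\ge0$ satisfy $\|\Psi\|_{q,\nu}\le q^k$ for all $q\ge2$. Then every probability measure $\pi$ on $\Sigma$ satisfies*
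$$
\pi(\Psi)\le C_k\big(1+\mathcal I_{2k}(\pi)^{2k}\big).
$$
*Consequently $\|\Psi(Z_t)\|_p\le C_{k,p}$, also when $\Psi$ is a $\mathcal G_t$-measurable random function satisfying the same bounds.*

*Proof.* Suppose $\mathcal I=\mathcal I_{2k}(\pi)<\infty$. By duality, the distributional gradient of $\pi$ is $w\pi$, with $\|w\|_{L^{2k}(\pi)}=\mathcal I$. Hence $\pi=\rho\nu$, with $\nabla\rho=\rho w$ and $\sqrt\rho\in W^{1,2}$.

Put $l=\log(e+\min(\rho,n))$, $\Theta=\pi(l^k)$ and $F^2=\rho\,l^{k-1}$. Then
$$
|\nabla F|\le\tfrac k2F|w|,\qquad1\le\nu(F^2)\le\Theta^{1-1/k},\qquad F^2\log F^2\ge F^2(l-2)-1 .
$$
The logarithmic Sobolev inequality and Hölder's inequality give
$$
\Theta\le1+\Theta^{1-1/k}\big(2+\log\Theta+k^2\mathcal I^2\big).
$$
Thus $\Theta\le C_k(1+\mathcal I^{2k})$. Letting $n\to\infty$ gives the same bound for $\pi((\log_+\rho)^k)$.

The moment assumption implies $\nu(\exp(\Psi^{1/k}/4))\le C$. The first claim follows by integrating
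$$
\rho\Psi\le\rho\,(8\log_+\rho)^k+\Psi\exp(\Psi^{1/k}/8).
$$
For the second, apply the first to $\pi_t$ and $p^{-kp}\Psi^p$, with $kp$ in place of $k$, and use Lemma 3. ∎

**Lemma 5.** *We have $\|X_t\|_p\le C_p\sqrt N$. With $\kappa_t=Q_0^\alpha+\min(t,1)$,*
$$
\|\hat Q_t^\alpha\|_p\le C_p\kappa_t,\qquad\|1/\hat Q^\alpha_t\|_p\le C_p/\kappa_t .
$$
*Only the last bound requires $N$ to be large. Under (D), there is a forward invariant box $\mathcal K=[-m_+,m_+]^P\times[q_-,q_+]^P$ with $q_->0$. It contains every equilibrium of (2), and for $t\ge1$,*
$$
y_t\in\mathcal K,\qquad\|\operatorname{dist}(\eta_t,\mathcal K)\|_p\le C_pN^{-1/2}.
$$

*Proof.* Apply the one-dimensional comparison theorem [8, Theorem VI.1.1] to the last equation of (5), whose noise coefficient is $2\sigma_\alpha(\hat Q^\alpha/N_\alpha)^{1/2}$. It places $\hat Q^\alpha$ between the solutions with constant rates $a_\pm^\alpha$. These are distributed as empirical variances of independent Ornstein–Uhlenbeck processes. Their laws at time $t$ are $w_\pm(t)\chi^2_{N_\alpha-1}/N_\alpha$, where
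$$
\dot w_\pm=-2a_\pm^\alpha w_\pm+\sigma_\alpha^2,\qquad w_\pm(0)=Q_0^\alpha .
$$
This proves the bounds on $\hat Q^\alpha$. On bounded intervals, the bound on $X$ follows from Gronwall's inequality, since the drift has length at most $C(\sqrt N+|x|)$.

Assume (D), and put
$$
q_+=\max_\alpha\max\Big(Q_0^\alpha,\frac{\sigma_\alpha^2}{2a_-^\alpha}\Big),\qquad q_-=\min_\alpha\frac{\sigma_\alpha^2(1-e^{-2a_+^\alpha})}{2a_+^\alpha}.
$$
The comparison shows that $(\hat Q_t^\alpha-q_+)^+$ is $O(N^{-1/2})$ in $L^p$ for all $t$. The same holds for $(q_--\hat Q_t^\alpha)^+$ when $t\ge1$.

The drift of $\hat m$ is $B_t\hat m+h_t$, where
$$
(B_tm)^\alpha=-\frac{m^\alpha}\tau+\sum_\beta g_{\alpha\beta}\langle S\rangle_\beta(m^\beta-m^\alpha),\qquad|h_t|_\infty\le\|I\|_\infty+\bar g\max_\beta(\hat Q_t^\beta)^{1/2},
$$
and $\bar g=\max_\alpha\sum_\beta|g_{\alpha\beta}|$. Each row satisfies $B_{\alpha\alpha}+\sum_{\beta\ne\alpha}|B_{\alpha\beta}|\le-\ell$. So the propagator of $B$ contracts the supremum norm at rate $\ell$.

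Let $o_t^\alpha=\sigma_\alpha N_\alpha^{-1}\int_0^te^{-(t-s)}\mathbf 1\cdot dW^\alpha_s$, which is $O(N^{-1/2})$ in $L^p$. The difference $\hat m-o$ solves an ordinary differential equation, and variation of constants gives
$$
|\hat m_t-o_t|_\infty\le|\hat m_0|_\infty+\int_0^te^{-\ell(t-s)}\big(|h_s|_\infty+C|o_s|_\infty\big)ds .
$$
Take $m_+=|m_0|_\infty+(\|I\|_\infty+\bar g\sqrt{q_+})/\ell$. The distance bound and the time-uniform bound on $X$ follow. The same inequalities without noise give the assertions about (2). ∎

### 3.2 The Stationary Law

The proof rests on the fact that the inverse variance solves a linear equation when time is measured by the spherical clock.

**Proof of Theorem 2.** The moment bound of Lemma 5 gives a stationary law by the Krylov–Bogoliubov argument. The noise is nondegenerate, so this law is unique and ergodic. Start the network from it. Fix $\alpha$, drop it from the notation, and write $n=N_\alpha$ and $c=c(\eta)$.

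The clock $u(t)=\int_0^tc\,ds$ tends to infinity by the ergodic theorem. In this clock, $\tilde W=\int\sqrt c\,dW$ is a Brownian motion. Equations (5) and (6) become
$$
\begin{aligned}
dZ&=-\frac{n-2}nZ\,du+\sqrt2\,\Big(\Pi-\frac{ZZ^{\mathsf T}}n\Big)d\tilde W,\\
dc&=\Big(2a-\frac{2(n-5)}nc\Big)du-\frac{2\sqrt2}n\,c\,Z\cdot d\tilde W .
\end{aligned}\tag{14}
$$
Let $c^0$ solve the second equation with $a$ replaced by $1$, with the same noise and with $c^0_0=c_0/a_-$. Variation of constants gives
$$
a_-c^0_u\le c_u\le a_+c^0_u\qquad\text{for all }u\ge0. \tag{15}
$$

By uniqueness in law for (14), the pair $(Z,c^0)$ is distributed as the corresponding pair for $n$ uncoupled Ornstein–Uhlenbeck processes of unit rate. The stationary standardised law of that system is $\nu_\alpha$, and its ergodic theorem holds from every initial state. Physical time is $\int du/c$ for the network and $\int du/c^0$ for the uncoupled system. Therefore, almost surely as $U\to\infty$,
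$$
\frac{\int_0^U\mathbf 1_B(Z)\,du/c}{\int_0^Udu/c}\to\mathbb P(Z^\alpha\in B),\qquad\frac{\int_0^U\mathbf 1_B(Z)\,du/c^0}{\int_0^Udu/c^0}\to\nu_\alpha(B).
$$
By (15), the first ratio lies between $a_-/a_+$ and $a_+/a_-$ times the second. ∎

### 3.3 Sharpness of the Rates

The statistic that detects the synapses is the scaled skewness
$$
\xi(z)=N^{-1/2}\sum_iz_i^3 .
$$
It is a harmonic cubic on $\mathbf 1^\perp$, so $L\xi=-3\xi$ and $\nu(\xi)=0$. Also $3\nu(\xi^2)=\nu(|\nabla\xi|^2)\le9\nu(z_1^4)\le27$. By (10) and Lemma 4,
$$
\|\xi\|_{q,\nu}\le3q^3,\qquad\sup_t\|\xi(Z_t)\|_p\le C_p. \tag{16}
$$

**Proof of Theorem 3.** Put
$$
\mathsf e(t)=\frac{3a}{Q_*}\int_0^te^{-3au}\int_0^u(e^{rJ}v)_2\,dr\,du .
$$

(i) By Lemma 6 below, $\sqrt N\,\mathbb E\xi(Z_t)\to\mathsf e(t)$. The function $\mathsf e$ is entire and $\mathsf e''(0)=3av_2/Q_*\ne0$, so its zeros are isolated.

Let $\mu=\operatorname{Law}(Z_t)-\nu$. By (16), a fixed multiple of $\xi^2F$ belongs to $\mathcal F$ for every smooth symmetric $F$ with $|F|\le1$. Hence $\int\xi^2d|\mu|\le C\Delta_N(t)\le C_tN^{-1/2}$. Cauchy–Schwarz gives
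$$
|\mathbb E\xi(Z_t)|^2\le C_tN^{-1/2}d_N(t),
$$
which proves (i).

(ii) The other eigenvalue $\lambda'$ of $J$ is negative, and
$$
(e^{rJ}v)_2=\frac{J_{21}v_1+(\lambda-J_{11})v_2}{\lambda-\lambda'}\,e^{\lambda r}+O(1).
$$
By (4), $e^{-(\lambda-3a)t}\mathsf e(t)$ has a nonzero limit. At the time $t_N$ of Lemma 6 we therefore have, for large $N$,
$$
|\mathbb E\xi(Z_{t_N})|\ge C^{-1}N^{-1/2}e^{(\lambda-3a)t_N}\ge C^{-1}N^{-3a/(2\lambda)-3\delta}.
$$
By (16) and Hölder's inequality, the left side is at most $C_p\,d_N(t_N)^{1-1/p}$. Since $p$ and $\delta$ are arbitrary, the lower bound follows. The matching upper bound is Theorem 1(ii)–(iii). ∎

**Lemma 6.** *In the setting of Theorem 3, let $\lambda>0$ satisfy $\|e^{tJ}\|\le Ce^{\lambda t}$ for $t\ge0$. Fix $\delta\in(0,1/6)$ and put $t_N=(\frac12-3\delta)\lambda^{-1}\log N$. Uniformly in $0<t\le t_N$,*
$$
\sqrt N\,\mathbb E\xi(Z_t)=\mathsf e(t)+o(1)\int_0^te^{(\lambda-3a)u}du .
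$$

*Proof. Localisation.* Let $\theta$ be the first time $s$ at which $|\eta_s-y_*|\ge N^{\delta-1/2}e^{\lambda s}$. This threshold equals $N^{-2\delta}e^{-\lambda(t_N-s)}$. Apply variation of constants to Lemma 2(a), integrating the martingale term by parts. For $s\le\min(\theta,t_N)$,
$$
e^{-\lambda s}|\eta_s-y_*|\le C\Big(|\eta_0-y_*|+\int_0^{t_N}|\mathcal E_r|\,dr+\sup_{r\le t_N}|M_r|\Big)+CN^{-\delta-1/2}.
$$
The last term bounds the quadratic remainder of $\bar b$. The bracket is $O(N^{-1/2}\log N)$ in every $L^p$. Thus $\mathbb P(\theta\le t_N)$ decays faster than any power of $N$.

*An identity for the skewness.* The function $U(u,y)=e^{-3A_{0,u}(y)}$ satisfies $\partial_uU=\bar b\cdot\nabla U-3cU$. Apply Itô's formula to $U(t-s,\eta_s)\xi(Z_s)$, stopped at $\theta$. The initial expectation vanishes, because $Z_0$ is uniform and independent of $\eta_0$. Since $U\le1$ and $|\xi|\le N$, the stopping error is at most $2N\,\mathbb P(\theta\le t_N)$. For $t\ge 1/N$ this error is negligible, and up to it,
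$$
\mathbb E\xi(Z_t)=\int_0^t\mathbb E\Big[\mathbf 1_{s<\theta}\,\xi(Z_s)\Big(\nabla U\cdot\mathcal E_s+\tfrac12\nabla^2U:\frac{d\langle M\rangle_s}{ds}\Big)\Big]ds, \tag{17}
$$
with the derivatives of $U$ evaluated at $(t-s,\eta_s)$. For $t<1/N$ the lemma follows directly from $\frac d{ds}\mathbb E\xi(Z_s)=-3a\,\mathbb E\xi(Z_s)-3\,\mathbb E[(c(\eta_s)-a)\xi(Z_s)]$. Indeed, both expectations vanish at $s=0$, and by (5) and (6) the second is $O(\sqrt{s/N})$.

*Freezing the coefficients.* Suppose $|y-y_*|\le N^{-2\delta}e^{-\lambda u}$. Variation of constants gives $|\phi_{0,r}(y)-y_*|\le CN^{-2\delta}e^{-\lambda(u-r)}$ for $r\le u$. This bound has bounded integral in $r$. The variational equations and Gronwall's inequality then give
$$
|A_{0,u}(y)-au|\le C,\qquad\|D\phi_{0,r}(y)\|\le Ce^{\lambda r},\qquad\|D^2\phi_{0,r}(y)\|\le Ce^{2\lambda r}.
$$
Hence
$$
|\nabla U(u,y)|\le Ce^{(\lambda-3a)u},\qquad|\nabla^2U(u,y)|\le Ce^{(2\lambda-3a)u}.
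$$
These bounds apply in (17), with $u=t-s$. After multiplication by $\sqrt N$, the second-order term is $O(N^{-3\delta}e^{(\lambda-3a)u})$. Replacing $\nabla U(u,\eta_s)$ with $\nabla U(u,y_*)$ costs $O(N^{-2\delta}e^{(\lambda-3a)u})$.

Since $\nabla c(y_*)=(0,-a/Q_*)$, we have $\int_0^t\nabla U(u,y_*)\cdot v\,du=\mathsf e(t)$. It remains to show that
$$
\sqrt N\,\mathbb E[\mathbf 1_{s<\theta}\,\xi(Z_s)\mathcal E_s]\to v\qquad\text{uniformly in }s\le t_N. \tag{18}
$$

*Proof of (18).* By (5), $\mathcal E_s=\varrho(\eta_s,Z_s)-(0,\sigma^2/N)$, where
$$
\varrho(y,z)=N^{-1}\sum_i\psi(y,z_i)-\mathbb E\psi(y,\zeta).
$$
The bounds on the derivatives of $S$ and $\tilde S$ give, for $y$ near $y_*$,
$$
|\partial_x\psi(y,x)-\partial_x\psi(y_*,x)|\le C|y-y_*|(1+|x|).
$$
The event $\{s<\theta\}$ lies in $\mathcal G_s$. By (11) and Lemma 4, replacing $\eta_s$ with $y_*$ changes (18) by $O(N^{-2\delta})$.

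The function $\Xi=\sqrt N\,\xi\,\varrho(y_*,\cdot)$ has bounded second moments under both $\nu$ and the law of $Z_s$. We may therefore remove the indicator. Moreover $|\mathbb E\Xi(Z_s)-\nu(\Xi)|\le C\,d_N(s)^{1/2}$, which tends to zero uniformly by Theorem 1(ii).

By symmetry, $\nu(\Xi)=\nu\big(\psi(y_*,z_1)\sum_jz_j^3\big)$. Given $z_1$, the other coordinates are $-z_1/(N-1)+w_j$. Here $w$ has the same law as $-w$, its entries sum to zero, and $|w|^2=N-Nz_1^2/(N-1)$. Thus
$$
\nu\Big(\sum_jz_j^3\,\Big|\,z_1\Big)=z_1^3-3z_1+O\big((1+|z_1|^3)/N\big).
$$
Since $z_1$ converges to $\zeta$ in law with all moments, $\nu(\Xi)\to v$. ∎

## 4 A bistable example and discussion

We now verify the hypotheses of Theorem 3 for the sigmoid $S(x)=(1+e^{-x})^{-1}$ used in the simulation of [14].

**Proposition 1.** *For every $\kappa\in(0,1/2)$ there is a one-population network with this sigmoid, positive conductance, constant input and i.i.d. Gaussian initial data such that*
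$$
\sup_{t>0}d_N(t)=N^{-\kappa+o(1)}.
$$
*For the same network, $d_N(t)$ is of exact order $N^{-1/2}$ at each fixed $t>0$ outside a discrete set.*

*Proof.* Take $\tau=1$, $\sigma^2=2D$, $I=-n$ and $g=e^{n-3D/4}$. Here $D$ ranges over a compact interval in $(140,\infty)$, and $n$ is a large parameter independent of $N$. Shift the mean by $n$. Then (9) reads
$$
\dot m=-m+Q\,\partial_mh_n,\qquad\dot Q=-2(1+h_n)Q+2D,
$$
where $h_n=g\,\mathbb ES(m-n+\sqrt Q\zeta)$.

As $n\to\infty$, $gS(x-n)$ increases to $e^{x-3D/4}$. So $h_n$ converges with all derivatives, locally uniformly on $\{Q>0\}$, to $h=e^{m+Q/2-3D/4}$. Since $0<S'<S$, every equilibrium satisfies $0\le m\le Qh_n\le D$ and $D/(1+e^{3D/4})\le Q\le D$. All equilibria therefore lie in a compact set independent of $n$.

The equilibria of the limiting system are given by
$$
Q=\frac D{1+h},\qquad m=D-Q,\qquad\log h+\frac D{2(1+h)}=\frac D4 .
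$$
The left side of the last equation runs from $-\infty$ to $+\infty$, and its derivative has the sign of $2(1+h)^2-Dh$. This is negative at the root $h=1$. Hence there are exactly three roots, all simple, and $h=1$ is the middle one.

The Jacobian determinant at an equilibrium is $2(1+h)-hQ$, which has the same sign as that derivative. So there are two sinks and one saddle. At the saddle, $a=2$, $Q=D/2$, and
$$
J=\begin{pmatrix}Q-1&1+Q/2\\-2Q&-4-Q\end{pmatrix},\qquad(\lambda+1)(\lambda+4)=Q .
$$
The weight $e^{\sqrt Q\zeta-Q/2}$ shifts $\zeta$ by $\sqrt Q$, which gives $v=\big(Q^{3/2}(Q+3),\,-2Q^{5/2}\big)$. Thus $v_2\ne0$, and
$$
J_{21}v_1+(\lambda-J_{11})v_2=-2Q^{5/2}(\lambda+4)\ne0 .
$$
As $D$ increases from $140$ to $\infty$, the exponent $3a/(2\lambda)=3/\lambda$ decreases from $1/2$ to $0$.

Choose the interval for $D$ so that the exponents at its endpoints lie on either side of $\kappa$. For large $n$, the implicit function theorem shows that the logistic system also has exactly two sinks and one saddle throughout this interval. The saddle depends continuously on $D$. Its quantities $a$, $\lambda$, $J$ and $v$ are uniformly close to those above. Some $D$ therefore gives $3a/(2\lambda)=\kappa$, with $v_2\neq0$ and (4) satisfied. Start the network at this saddle and apply Theorem 3. ∎

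The exponent has a simple informal explanation. The initial skewness helps to decide on which side of the saddle the network falls. This decision becomes macroscopic at time $t\approx(2\lambda)^{-1}\log N$, and it then changes the spherical clock by an amount of order one. By that time a fraction $e^{-3at}=N^{-3a/(2\lambda)}$ of the initial skewness survives, and it is correlated with the clock.

In this example the mean-field trajectory cannot describe the network uniformly in time from every initial state, because (2) has two sinks while (1) has one stationary law. Theorem 1 shows that the standardised network nevertheless stays close to a standardised Gaussian sample.

We have not shown that the exponent $\min(1,\gamma_*)/2$ is sharp for several populations, where periodic or chaotic orbits may determine $\gamma_*$. Theorem 2 also treats one population at a time. Its proof uses a single clock, and so does not bound the joint density of several populations.
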